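# Pricing the Cold Start: The Minimax Regret of Every Agent in Distributed Online Learning and Meta-Learning under Limited Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Dedeoglu and Zhang proposed to ease the cold start of online meta-learning by letting $N$ agents talk to their neighbors once per task. For the underlying stochastic online convex optimization (OCO) problem they obtained regret $O(\sqrt{T/N})$ per agent, for $N=o(T^{1/3})$ and with constants depending on the spectral gap. This leaves out the cold start itself, when an agent has not yet heard from most of the network. We ask what a given agent must pay at an arbitrary horizon. The answer is governed by

$$S_i(T)=\sum_{r=0}^{T-1}\frac1{b_i(r)},$$

where $b_i(r)$ counts the agents within distance $r$ of agent $i$. For independent convex $L$-smooth losses with a common mean, gradient variance $\sigma^2$ and domain diameter $B$, the minimax regret of agent $i$ is $\Theta(LB^2+\sigma B\sqrt{S_i(T)})$ on every connected graph. One algorithm attains it for all agents at once, with two vectors per message and two gradient evaluations per loss. Since $S_i(T)\le T/N+1+\ln N$, topology never costs more than an additive $O(\sqrt{\ln N})$. For meta-learning an initialization and a learning rate from i.i.d. tasks, we show that the minimax network-level regret is again of order $\sqrt{S_i(T)}$.

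## 1 Introduction

An online meta-learner uses past tasks to choose the initialization and learning rate for the next task [2]. Its early choices are poor because it has seen few tasks. Lin, Dedeoglu and Zhang [1] address this cold start through collaboration. They reduce the meta-update to a distributed network-level OCO problem and solve it by gradient tracking. Their algorithm, DOGD-GT, improves on the single-agent regret by a factor of $\sqrt N$.

That guarantee starts only after more than $N^3$ tasks per agent. For the related stochastic optimization problem on a cycle, later methods reach the same speedup after about $N^7$ rounds [4], $N^5$ rounds [5] and $N^{5/3}$ rounds [6, 7]. A cold start, however, takes place early, possibly before a message can cross the network. This raises two questions: *1) What regret must a given agent pay when the network is arbitrarily large compared with the horizon? 2) Which property of the network determines it?*

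In this work we answer both up to absolute constants. The spectral gap and the diameter do not appear in the answer. Agent $i$ pays what gradient descent would pay if, in round $r+1$, its gradient noise were averaged over the $b_i(r)$ agents within distance $r$.

Our contributions are the following.

- We give an algorithm, DOGD-AT, under which every agent has regret $O(LB^2+\sigma B\sqrt{S_i(T)})$. The $\sqrt N$ speedup therefore holds on every connected graph once $T\ge N\ln N$.
- We prove a matching lower bound for every graph, agent and horizon, even with unlimited messages. It uses noise whose covariance varies between rounds. For identically distributed losses, our upper and lower bounds differ by at most an additive $O(\sigma B\sqrt{\ln N})$.
- For the meta-update problem of [1], with Euclidean regularization and i.i.d. tasks, we prove matching bounds of order $\sqrt{S_i(T)}$. The resulting task-averaged guarantee removes from [1] the restriction on $N$, the spectral gap, and the factor $1/V$ that diverges as tasks become similar.

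Section 2 discusses related work and Section 3 states the model. Section 4 treats the smooth network-level OCO, and Section 5 treats the meta-update. Section 6 gives examples and Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

*Online meta-learning.* The ARUBA framework [2] learns the meta-model by running an online algorithm on within-task regret bounds. Its multi-agent version is due to [1], whose formulation we adopt.

*Distributed OCO and stochastic optimization.* Distributed mini-batching [3] has per-agent regret $O(\sqrt{T/N})$ plus a term that grows with the network latency. Let $\gamma$ be the spectral gap. Up to logarithms, the centralized optimization error is reached for $T\gtrsim N^3/\gamma^2$ by gradient tracking [4], for $T\gtrsim N/\gamma^2$ in [5], and for $T\gtrsim N^{1/3}\gamma^{-2/3}$ by Kluger, Attia and Koren [6]. Diameter-free individual regret is known for stochastic bandits [8]. Grouping agents around well-connected centers appears in [9].

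The closest results are [6] and that of Tyurin and Richtárik [7], whose method can restrict mini-batching to nearby agents. Our work differs in three ways.

1. They bound a final error, whereas we charge every round to every agent.
2. On a long path, accelerated mini-batching within radius $r$ has an error bound of order $(r/t)^2+(rt)^{-1/2}$ at time $t$. The best radius gives $t^{-4/5}$, which sums to $T^{1/5}$. We obtain $\sqrt{\ln T}$.
3. We use two features of the model in [1]: the agents share one expected loss, and each sampled loss is convex and smooth. The network lower bound of [6] uses different objectives at different agents, so it does not apply. Woodworth et al. [10] point out that structure in the sampled losses can circumvent oracle lower bounds.

*Variance reduction.* Our local update is proximal SVRG [11, 12] with fresh samples [13]. Its value for saving communication is known [14, 15], and halving a regularizer between epochs is taken from [16]. The whole effect of topology here is $\sqrt{\ln N}$, so we cannot afford to lose a logarithm in combining these tools. We avoid this through a summable bound on the regularization error and a Vitali-type covering ordered by accumulated variance.

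## 3 Multi-Agent Online Meta-Learning

### 3.1 Problem Formulation

Agents $1,\dots,N$ are the vertices of a known, connected, undirected graph. In each round, every agent makes a decision, observes its loss, and sends one message to each neighbor. Let $b_i(r)$ be the size of the ball of radius $r$ around $i$, so $b_i(0)=1$. Connectivity gives $b_i(r)\ge\min\{r+1,N\}$, and hence

$$\max\{1,T/N\}\le S_i(T)\le T/N+1+\ln N. \tag{1}$$

Throughout, $K=\lfloor\log_2T\rfloor$ and $\omega_{k,i}=2^k/b_i(2^k)$. All constants hidden by $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

In meta-learning, a round is a task consisting of $m$ convex $G$-Lipschitz losses on a compact convex set $\Theta$. The task optima $\theta^*_{t,i}$ are i.i.d. from an unknown law $\mathcal P$, and each is observed when its task ends. Set

$$H^2=\max_{\theta,\phi\in\Theta}\tfrac12\|\theta-\phi\|^2>0,\qquad V^2=\tfrac12\mathbb E\|\theta^*-\mathbb E\theta^*\|^2 .$$

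### 3.2 Two-Level Nested OCO

*Task level.* Online gradient descent from $\phi$ with learning rate $v/(G\sqrt m)$ has within-task regret at most $G\sqrt m\,h(\theta^*;\phi,v)$ [1, 2], where

$$h(\theta;\phi,v)=\frac{\|\theta-\phi\|^2}{2v}+v .$$

*Network level.* The infimum of $\mathbb E h$ over $\phi\in\Theta$ and $v>0$ is $2V$. The network-level regret of agent $i$, in units of $G\sqrt m$, is

$$R_i^{\rm out}=\sum_{t=1}^T\big(\mathbb E\,h(\theta^*_{t,i};\phi_{t,i},v_{t,i})-2V\big).$$

The expected task-averaged regret of agent $i$ is thus at most $G\sqrt m\,(2V+R_i^{\rm out}/T)$.

## 4 Distributed Network-Level Online Convex Optimization

As in [1], we first study general smooth losses. Agent $i$ plays $x_{t,i}$ in a compact convex set $\mathcal K\subset\mathbb R^d$ of diameter at most $B$, with $0\in\mathcal K$. The losses $f_{t,i}$ are independent and have a common mean $F$. Let $x^*$ minimize $F$ on $\mathcal K$, and write $\Delta(x)=F(x)-F(x^*)$. The regret of agent $i$ is

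$$R_i=\mathbb E\sum_{t=1}^T\big(f_{t,i}(x_{t,i})-f_{t,i}(x^*)\big)=\sum_{t=1}^T\mathbb E\Delta(x_{t,i}).$$

The expected regret studied in [1] is the average of the $R_i$.

### 4.1 Distributed OGD with Anchored Tracking

DOGD-GT subtracts gradients of two different losses, so their noise does not cancel. We subtract two gradients of the same loss. An *anchor* is a pair $(y,g)$ in which $y\in\mathcal K$ and $g$ estimates $\nabla F(y)$.

The routine $\mathrm{Refine}(u,y,g,\Lambda,n)$ uses the agent's next $n$ losses $f_1,\dots,f_n$ and no communication. It sets $\lambda=\Lambda/n$, $\eta=32/\Lambda$ and $u_1=u$, iterates

$$\hat g_s=g+\nabla f_s(u_s)-\nabla f_s(y),\qquad u_{s+1}=\Pi_{\mathcal K}\Big(\frac{u_s-\eta\hat g_s}{1+\eta\lambda}\Big),$$

and returns $u^+=\frac1n\sum_{s=1}^nu_{s+1}$. Here $\Pi_{\mathcal K}$ is the Euclidean projection.

Anchors are produced by *centers*. Given a radius $n$ and a score for each agent, scan the agents by increasing score, breaking ties by index. Make an agent a center if its radius-$n$ ball is disjoint from those of all earlier centers. In a *flood*, each center starts with a packet, and in each round every agent forwards the packet of the earliest-scanned center it has heard from.

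**Lemma 1.** *All centers can simultaneously send a vector to their balls in $n$ rounds, or collect a sum from their balls in $n$ rounds. After a flood of $2n$ rounds, every agent holds the packet of a center whose score is at most its own.*

Each agent keeps a candidate anchor point $z$, a private model $w$, and a number $q$ that measures the noise accumulated in $z$.

> **Algorithm 1: DOGD-AT**
>
> Set $z_{0,i}=w_{0,i}=0$ and $q_{0,i}=0$. Epoch $k=0,1,\dots$ lasts $7n$ rounds, where $n=2^k$. Agent $i$ plays $w_{k,i}$ throughout the epoch.
>
> 1. Choose centers with radius $n$ and scores $\hat q_{k,i}=q_{k,i}/2+\omega_{k,i}$.
> 2. ($3n$ rounds) Each center $c$ sends $y=z_{k,c}$ to its ball. Every member evaluates the gradients of its next $n$ losses at $y$. The center collects the mean $g$ of these $nb_c(n)$ gradients.
> 3. ($2n$ rounds) Flood the anchors. If agent $i$ ends with the anchor $(y,g)$ of center $c$, it sets $q_{k+1,i}=\hat q_{k,c}$.
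> 4. ($n$ rounds) Set $z_{k+1,i}=\mathrm{Refine}(y,y,g,\Lambda_0,n)$.
> 5. ($n$ rounds) Set $w_{k+1,i}=\mathrm{Refine}(w_{k,i},y,g,\Lambda_i,n)$.

The scores, centers and routes depend only on the graph and are computed in advance. A message therefore carries at most two vectors, as in DOGD-GT. No loss is stored. The common parameter $\Lambda_0$ governs what is shared, while each agent tunes $\Lambda_i$ for itself.

### 4.2 Performance Analysis

**Assumption 1.** Each $f_{t,i}$ is convex and $L$-smooth on $\mathbb R^d$, with $L>0$.

**Assumption 2.** For $x\in\mathcal K$, $\mathbb E\|\nabla f_{t,i}(x)-\nabla F(x)\|^2\le\sigma^2$. Also, $\|\nabla F(x^*)\|\le LB+\sigma$.

The last condition is used only to bound the initial loss:

$$\Delta(0)\le\tfrac32LB^2+\sigma B. \tag{2}$$

It is automatic if $x^*$ is interior. Under the bound $\mathbb E\|\nabla f_{t,i}\|^2\le D$ assumed in [1], it holds after replacing $L$ by $\max\{L,\sqrt D/B\}$.

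The regret comes from (a) regularization, (b) local sampling noise, and (c) errors in the anchors. For (a), define

$$M(\lambda)=\min_{x\in\mathcal K}\Big\{\Delta(x)+\frac\lambda2\|x\|^2\Big\},\qquad \Delta_\lambda(x)=\Delta(x)+\frac\lambda2\|x\|^2-M(\lambda),$$

$$\Psi_\lambda=\Delta+\Delta_\lambda,\qquad \delta(\lambda)=2M(\lambda)-M(2\lambda).$$

Bounding the regularization error by $\lambda B^2/2$ would cost a constant in every epoch. The next lemma charges it only once.

**Lemma 2.** *For $\lambda>0$ we have $\delta(\lambda)\ge0$, and on $\mathcal K$,*

$$\Delta\le\Psi_{2\lambda}=2\Delta_\lambda+\delta(\lambda). \tag{3}$$

*Moreover, if $\lambda_k=\Lambda2^{-k}$ with $\Lambda>0$, then $\sum_{k\ge0}\delta(\lambda_k)/\lambda_k\le B^2$.*

For (b), local noise is small whenever the iterate and the anchor point are both nearly optimal. Fix $\Lambda_0=2^{13}L$.

**Lemma 3.** *Let $\Lambda\ge\Lambda_0$ and $\lambda=\Lambda/n$. For fixed $u,y\in\mathcal K$ and $g\in\mathbb R^d$,*

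$$\mathbb E\Psi_\lambda(u^+)\le\frac18\Psi_{2\lambda}(u)+\frac{\Lambda_0}{16\Lambda}\Delta(y)+2\delta(\lambda)+\frac2\lambda\|g-\nabla F(y)\|^2 .$$

For (c), the difficulty is that an agent's anchors come from different centers, each with its own history. The scores let us bound their errors by the agent's own ball sizes.

**Lemma 4.** *There are numbers $\beta_k\ge0$, common to all agents, with $\sum_k\beta_k\le4\Delta(0)+8\Lambda_0B^2$, such that for all $i$ and $k$,*

$$2^k\,\mathbb E\Delta(z_{k,i})\le\beta_k+\frac{4\sigma^2}{\Lambda_0}q_{k,i}.$$

*Furthermore, $\sum_{k=0}^Kq_{k,i}\le4S_i(T)$.*

These lemmas give our main upper bound.

**Theorem 1.** *Under Assumptions 1 and 2, run DOGD-AT with $\Lambda_i=\max\{\Lambda_0,\sigma\sqrt{S_i(T)}/B\}$. Then, on every connected graph and for all agents $i$ simultaneously,*

$$R_i=O\Big(LB^2+\sigma B\sqrt{S_i(T)}\Big)=O\Big(LB^2+\sigma B\sqrt{T/N+1+\ln N}\Big).$$

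No algorithm does better, even if the entire network works for a single agent.

**Theorem 2.** *Fix a connected graph, an agent $i$, and $T,L,\sigma,B$. Consider any randomized algorithm, with unlimited messages and full access to the observed losses. There is an instance satisfying Assumptions 1 and 2, in dimension at most $K+1$, on which*

$$R_i\ge\tfrac1{34}\Big(LB^2+\sigma B\sqrt{S_i(T)}\Big).$$

*There is also an instance with i.i.d. losses on which $R_i=\Omega(LB^2+\sigma B\sqrt{1+T/N})$.*

**Remark 1.** (1) For i.i.d. losses, Theorem 1 is optimal on every graph when $T\ge N\ln N$. It is optimal at all horizons on graphs with $S_i(T)=O(1+T/N)$. (2) By convexity, the average of the points played by agent $i$ has expected optimization error at most $R_i/T$. For fixed $L,\sigma,B$, this is the centralized rate $O(1/\sqrt{NT})$ on every connected graph once $T\ge N\ln N$.

**Remark 2.** A sharper analysis of DOGD-GT could not give Theorem 1. Take that algorithm as stated in [1], without projection, with any weights and any constant learning rate $\eta$. On the noiseless loss $\frac a2(x-1)^2$ with $a=\min\{1,1/(2\eta T)\}$, every iterate is at most $1/2$. The regret is then at least $\min\{T/8,1/(16\eta)\}$. On the losses $x^2/2\pm x$ with independent fair signs, each update contains a fresh term $\pm\eta$, so the regret is at least $\eta^2(T-1)/2$. One of these two bounds is $\Omega(T^{1/3})$, however large $N$ is.

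## 5 Pooled Multi-Agent Online Meta-Learning

The meta-loss $h$ is not uniformly smooth as $v\to0$, so Theorem 1 does not give a bound uniform in $V$. We instead estimate $\mathbb E\theta^*$ and $V$ directly, and add to the learning rate a margin that shrinks as the agent's ball grows.

> **Algorithm 2: Pooled meta-learning**
>
> In epoch $0$, use any $\phi\in\Theta$ and $v=H$. Epoch $k$ lasts $6n$ tasks, where $n=2^k$.
>
> 1. Choose centers with radius $n$ and scores $\omega_{k,i}$.
> 2. ($3n$ tasks) Each agent groups its task optima into $n$ triples $(\theta,\theta',\theta'')$. It sums the pairs $(\theta,Y)$, where $Y=\frac14\|\theta'-\theta''\|^2$.
> 3. ($3n$ tasks) Each center collects the mean $(\hat\theta,\hat V^2)$ of the pairs in its ball. These means are flooded.
> 4. Throughout epoch $k+1$, agent $i$ uses $\phi=\hat\theta$ and $v=\hat V+\varepsilon_{k,i}$, where $\varepsilon_{k,i}=H/\big(b_i(2^k)\sqrt{S_i(T)}\big)$.

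### 5.1 Performance Analysis

We first bound the excess loss on one task.

**Lemma 5.** *Let $V>0$ and $\varepsilon>0$. Suppose $(\hat\theta,\hat V^2)$ is the mean of a deterministic number, at least $\nu$, of independent pairs. Then, for a fresh task,*

$$\mathbb E\,h(\theta^*;\hat\theta,\hat V+\varepsilon)-2V\le2\varepsilon+\frac{3V^2}{\varepsilon}e^{-\nu V^2/(2H^2)}+10\min\Big\{V,\frac{H^2}{\nu V}\Big\}.$$

**Theorem 3.** *On every connected graph and for every $\mathcal P$, Algorithm 2 gives $R_i^{\rm out}=O(H\sqrt{S_i(T)})$ for all agents simultaneously. Conversely, every randomized algorithm, even with unlimited messages, satisfies for every agent $i$*

$$\sup_{\mathcal P}R_i^{\rm out}\ge\tfrac1{14}H\sqrt{S_i(T)} .$$

**Remark 3.** (1) By (1), every agent has expected task-averaged regret at most

$$G\sqrt m\,\Big[2V+O\Big(\frac H{\sqrt{NT}}+\frac{H\sqrt{1+\ln N}}T\Big)\Big]$$

for all $N$, $T$ and $V$. The corresponding bound in [1] is $O\big(V+(1+1/V)/\sqrt{NT}\big)\sqrt m$, on average over agents and for $N=o(T^{1/3})$.

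(2) The lower bound uses i.i.d. tasks. An agent that has seen only identical tasks must keep its learning rate large enough for a rare task it has not yet heard of. The total cost of this precaution is of order $H\sqrt{S_i(T)}$.

(3) The lower bound concerns the network-level objective of [1]. It does not cover within-task learners with a different regret bound.

## 6 Examples

We report no experiments. The table evaluates $\sqrt{S_i(T)}$, up to constants, by counting the agents in each ball.

| Network | $\sqrt{S_i(T)}$ |
|---|---|
| Single agent | $\sqrt T$ |
| Complete graph | $\sqrt{1+T/N}$ |
| Square grid | $\sqrt{1+T/N}$ |
| Path or cycle | $\sqrt{\ln(1+\min\{N,T\})+T/N}$ |
| Clique of $N/2$ agents with a path attached, agent at distance $\ell$ from the clique | $\sqrt{\ln(2+\min\{\ell,T\})+T/N}$ |

A square grid is as good as a complete graph, although its diameter is of order $\sqrt N$. In a sufficiently large network, the $\sqrt T$ regret of an isolated agent falls to $\sqrt{\ln T}$ on a cycle and to a constant on a grid. On a cycle, $S_i(T)=O(T/N)$ holds exactly when $T=\Omega(N\ln N)$.

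## 7 Conclusion

The cost of an agent's cold start is determined by the sum of its reciprocal ball sizes. This holds for smooth network-level OCO with a common expected loss and for the meta-update with i.i.d. tasks. Messages of at most two vectors suffice.

Our algorithms use the graph and the horizon, and their constants are large. We have not determined whether the additive $\sqrt{\ln N}$ is needed for identically distributed smooth losses, or whether one gradient evaluation per loss suffices.

## References

[1] S. Lin, M. Dedeoglu, J. Zhang. Accelerating distributed online meta-learning via multi-agent collaboration under limited communication. arXiv:2012.08660.

[2] M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS 2019.

[3] O. Dekel, R. Gilad-Bachrach, O. Shamir, L. Xiao. Optimal distributed online prediction using mini-batches. JMLR 2012.

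[4] A. Koloskova, T. Lin, S. Stich. An improved analysis of gradient tracking for decentralized machine learning. NeurIPS 2021.

[5] O. Eisen, R. Dorfman, K. Levy. Enhancing parallelism in decentralized stochastic convex optimization. ICML 2025.

[6] N. Kluger, A. Attia, T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757.

[7] A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. NeurIPS 2024.

[8] I. Barnea, T. Lancewicki, Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501.

[9] Y. Bar-On, Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. NeurIPS 2019.

[10] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT 2021.

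[11] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS 2013.

[12] L. Xiao, T. Zhang. A proximal stochastic gradient method with progressive variance reduction. SIAM J. Optim. 2014.

[13] R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT 2015.

[14] J. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods by sampling extra data with replacement. JMLR 2017.

[15] J. Wang, W. Wang, N. Srebro. Memory and communication efficient distributed stochastic optimization with minibatch-prox. COLT 2017.

[16] Z. Allen-Zhu, E. Hazan. Optimal black-box reductions between optimization objectives. NeurIPS 2016.

# Appendix

## A Preliminaries

**Dyadic sums.** Since $b_i$ is nondecreasing,

$$S_i(T)-1\le\sum_{k=0}^K\omega_{k,i}\le2S_i(T). \tag{4}$$

For the left inequality, $\omega_{k,i}\ge\sum_{2^k\le r<2^{k+1}}1/b_i(r)$ and $T<2^{K+1}$. For the right one, $\omega_{0,i}\le1/b_i(0)$, and $\omega_{k,i}\le2\sum_{2^{k-1}\le r<2^k}1/b_i(r)$ for $k\ge1$.

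**Available information.** Information moves one edge per round. The decisions of agent $i$ in rounds $t\le2^k$ therefore depend only on the algorithm's randomness and on observations made in rounds $s\le2^k$ within distance $2^k$ of $i$. We call these observations *$k$-visible*. Their number is $\nu_k=2^kb_i(2^k)$, and $\nu_{k+1}\ge2\nu_k$.

**Gradient differences.** A convex $L$-smooth function $f$ satisfies the standard inequality

$$\|\nabla f(x)-\nabla f(x^*)\|^2\le2L\big(f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle\big).$$

Take expectations and use $\langle\nabla F(x^*),x-x^*\rangle\ge0$ on $\mathcal K$. The expected left side is at most $2L\Delta(x)$. Hence, for $x,y\in\mathcal K$,

$$\mathbb E\|\nabla f_{t,i}(x)-\nabla f_{t,i}(y)\|^2\le4L\big(\Delta(x)+\Delta(y)\big). \tag{5}$$

**Proof of Lemma 1.** The balls of the centers are disjoint, and each is spanned by a shortest-path tree of depth at most $n$. Sending a vector down these trees, or partial sums up them, takes $n$ rounds.

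Every agent $i$ is either a center or has a ball meeting that of an earlier center. So some center within distance $2n$ has score at most that of $i$. By induction, after $s$ rounds of flooding an agent holds the packet of the earliest center within distance $s$, if there is one. Take $s=2n$. ∎

## B Regret Analysis

### B.1 Proof of Lemma 2

Both $\Psi_{2\lambda}(x)$ and $2\Delta_\lambda(x)+\delta(\lambda)$ equal $2\Delta(x)+\lambda\|x\|^2-M(2\lambda)$. Since $\Delta_{2\lambda}\ge0$, this proves (3).

The function $M(\lambda)/\lambda=\min_x\{\Delta(x)/\lambda+\|x\|^2/2\}$ is nonincreasing and takes values in $[0,B^2/2]$. Therefore

$$\frac{\delta(\lambda)}\lambda=2\Big(\frac{M(\lambda)}\lambda-\frac{M(2\lambda)}{2\lambda}\Big)$$

is nonnegative, and its sum over the $\lambda_k$ telescopes to at most $B^2$. ∎

### B.2 Proof of Lemma 3

Let $x_\lambda$ minimize $\Delta_\lambda$ on $\mathcal K$. Write

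$$\hat g_s=\nabla F(u_s)+\zeta+\xi_s,\qquad \zeta=g-\nabla F(y).$$

Given the past, $\xi_s$ has mean zero. By (5), its conditional second moment is at most $4L(\Delta(u_s)+\Delta(y))$.

The point $u_{s+1}$ minimizes $\langle\hat g_s,x\rangle+\frac\lambda2\|x\|^2+\frac1{2\eta}\|x-u_s\|^2$ over $\mathcal K$. This function is $(\lambda+1/\eta)$-strongly convex, so its value at $x_\lambda$ exceeds its minimum by at least $\frac12(\lambda+1/\eta)\|u_{s+1}-x_\lambda\|^2$. Convexity and smoothness of $F$ also give

$$F(u_{s+1})-F(x_\lambda)\le\langle\nabla F(u_s),u_{s+1}-x_\lambda\rangle+\tfrac L2\|u_{s+1}-u_s\|^2 .$$

Combining these facts and using $\eta L\le1/2$,

$$\begin{aligned}\Delta_\lambda(u_{s+1})\le{}&\frac{\|u_s-x_\lambda\|^2-\|u_{s+1}-x_\lambda\|^2}{2\eta}-\frac{\|u_{s+1}-u_s\|^2}{4\eta}\\&-\frac\lambda2\|u_{s+1}-x_\lambda\|^2-\langle\zeta+\xi_s,u_{s+1}-x_\lambda\rangle\\ \le{}&\frac{\|u_s-x_\lambda\|^2-\|u_{s+1}-x_\lambda\|^2}{2\eta}+\frac{\|\zeta\|^2}{2\lambda}+\eta\|\xi_s\|^2-\langle\xi_s,u_s-x_\lambda\rangle .\end{aligned}$$

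The second step applies Young's inequality to $\langle\zeta,u_{s+1}-x_\lambda\rangle$ and to $\langle\xi_s,u_{s+1}-u_s\rangle$. The last term has mean zero.

Put $A=\frac1n\sum_{s=1}^n\mathbb E\Delta_\lambda(u_{s+1})$ and $\kappa=4\eta L=\Lambda_0/(64\Lambda)\le1/64$. Averaging over $s$ gives

$$A\le\frac{\|u-x_\lambda\|^2}{2\eta n}+\frac{\|\zeta\|^2}{2\lambda}+\kappa\Delta(y)+\frac\kappa n\sum_{s=1}^n\mathbb E\Delta(u_s).$$

By strong convexity, $\lambda\eta n=32$ and (3), the first term is at most $\Delta_\lambda(u)/32\le\Psi_{2\lambda}(u)/64$. Separating $s=1$ and using (3) again,

$$\frac1n\sum_{s=1}^n\mathbb E\Delta(u_s)\le\Psi_{2\lambda}(u)+2A+\delta(\lambda).$$

Hence

$$(1-2\kappa)A\le\frac{\Psi_{2\lambda}(u)}{32}+\kappa\Delta(y)+\kappa\delta(\lambda)+\frac{\|\zeta\|^2}{2\lambda}.$$

Finally, (3) and convexity of $\Delta_\lambda$ give $\mathbb E\Psi_\lambda(u^+)\le3A+\delta(\lambda)$. The claim follows from $3/(1-2\kappa)\le4$. ∎

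### B.3 Proof of Lemma 4

Let $c$ be the center whose anchor $(y,g)$ agent $i$ receives in epoch $k$. This center is determined by the graph. The losses used for $g$ are independent of each other and of $y=z_{k,c}$, so

$$\mathbb E\|g-\nabla F(y)\|^2\le\frac{\sigma^2}{2^kb_c(2^k)}. \tag{6}$$

By Lemma 1,

$$q_{k+1,i}=\tfrac12q_{k,c}+\omega_{k,c}\le\tfrac12q_{k,i}+\omega_{k,i}. \tag{7}$$

Summing (7) and using (4) gives $\sum_{k\le K}q_{k,i}\le2\sum_{k\le K}\omega_{k,i}\le4S_i(T)$.

Now let $\lambda_k=\Lambda_02^{-k}$ and $a_{k,i}=2^k\,\mathbb E\Psi_{2\lambda_k}(z_{k,i})$. The losses in step 4 are independent of the anchor, so Lemma 3 applies conditionally with $u=y$. Multiply it by $2^{k+1}$, and use $2\lambda_{k+1}=\lambda_k$, (3) and (6):

$$a_{k+1,i}\le\frac38a_{k,c}+4\Lambda_0\frac{\delta(\lambda_k)}{\lambda_k}+\frac{4\sigma^2}{\Lambda_0}\omega_{k,c}.$$

Define $\beta_0=2\Delta(0)$ and $\beta_{k+1}=\beta_k/2+4\Lambda_0\delta(\lambda_k)/\lambda_k$. We have $a_{0,i}\le\beta_0$. Induction on $k$, for all agents together and using the equality in (7), gives

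$$a_{k,i}\le\beta_k+4\sigma^2q_{k,i}/\Lambda_0.$$

By (3), $2^k\mathbb E\Delta(z_{k,i})\le a_{k,i}$. By Lemma 2, $\sum_k\beta_k\le2(\beta_0+4\Lambda_0B^2)$. ∎

### B.4 Proof of Theorem 1

Fix $i$. Let $\lambda_k=\Lambda_i2^{-k}$ and $e_k=2^k\,\mathbb E\Psi_{2\lambda_k}(w_{k,i})$, and let $c$ be the center serving $i$ in epoch $k$. Lemma 3, applied to step 5, and (6) give

$$e_{k+1}\le\frac{e_k}4+\frac{\Lambda_0}{8\Lambda_i}2^k\mathbb E\Delta(z_{k,c})+4\Lambda_i\frac{\delta(\lambda_k)}{\lambda_k}+\frac{4\sigma^2}{\Lambda_i}\omega_{k,c}.$$

By (7), $q_{k,c}\le2q_{k+1,i}$ and $\omega_{k,c}\le q_{k+1,i}$. Applying Lemma 4 to agent $c$, we obtain

$$e_{k+1}\le\frac{e_k}4+\frac{\beta_k}8+4\Lambda_i\frac{\delta(\lambda_k)}{\lambda_k}+\frac{5\sigma^2}{\Lambda_i}q_{k+1,i}.$$

Epoch $k$ begins in round $7(2^k-1)+1\ge2^k$, so the last epoch to begin has index $\bar k\le K$. Sum over $k<\bar k$, using $e_0\le2\Delta(0)$ and Lemmas 2 and 4:

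$$\frac34\sum_{k\le\bar k}e_k\le\frac52\Delta(0)+5\Lambda_iB^2+\frac{20\sigma^2S_i(T)}{\Lambda_i}.$$

By (3), $R_i\le7\sum_{k\le\bar k}e_k$. The choice of $\Lambda_i$, together with (1) and (2), completes the proof. ∎

## C Proof of Theorem 2

Let $R$ be the largest regret of agent $i$ over the finitely many instances in the first two constructions below.

**The first round.** Take $\mathcal K=[-B/2,B/2]$. Let every loss be $\tau(LB+\sigma)x$, for one uniformly random sign $\tau$. The first decision is independent of $\tau$, so

$$R\ge(LB^2+\sigma B)/2. \tag{8}$$

**One coordinate for each time scale.** Take $\mathcal K=\prod_{k=0}^K[-B_k,B_k]$, where

$$B_k=\frac B2\Big(\frac{\omega_{k,i}}{\sum_{j=0}^K\omega_{j,i}}\Big)^{1/2}.$$

This box has diameter $B$. Draw independent uniform signs $\tau_0,\dots,\tau_K$, and put $\mu_k=\sigma/(8\sqrt{\nu_k})$. Given the signs, the losses are linear with independent Gaussian coefficients. In round $s$, at every agent, coefficient $k$ has mean $\tau_k\mu_k$ and variance

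$$\sigma_{s,k}^2=\begin{cases}\dfrac{\sigma^2}8\sqrt{s/2^k},&s\le2^k,\\[4pt]0,&s>2^k.\end{cases}$$

For each $s$, $\sum_k\sigma_{s,k}^2\le\sigma^2/(8(1-2^{-1/2}))<\sigma^2$. Also $\sum_k\mu_k^2\le\sigma^2/32$. Both assumptions therefore hold for every choice of signs. (If $\sigma=0$, (8) already proves the theorem.)

Fix all signs except $\tau_k$. The Kullback–Leibler divergence between the two laws of the $k$-visible losses is

$$b_i(2^k)\sum_{s=1}^{2^k}\frac{2\mu_k^2}{\sigma_{s,k}^2}\le\frac{32\nu_k\mu_k^2}{\sigma^2}=\frac12,$$

where we used $\sum_{s\le n}\sqrt{n/s}\le2n$. By Pinsker's inequality, their total variation distance is at most $1/2$. Thus $|\mathbb E[\tau_kx_{t,i}(k)]|\le B_k/2$ for all $t\le2^k$.

The gap $\Delta(x)=\sum_k\mu_k(B_k+\tau_kx(k))$ is a sum of nonnegative terms. Keep term $k$ in the first $2^k$ rounds and average over the signs:

$$R\ge\sum_{k=0}^K\frac{2^k\mu_kB_k}2=\frac{\sigma B}{32}\Big(\sum_{k=0}^K\omega_{k,i}\Big)^{1/2}\ge\frac{\sigma B}{32}\sqrt{S_i(T)-1}.$$

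Together with (8) and $\sqrt S\le1+\sqrt{S-1}$, this gives $LB^2+\sigma B\sqrt{S_i(T)}\le34R$.

**Identically distributed losses.** The instances in (8) are i.i.d. For the remaining term, take linear losses on $[-B/2,B/2]$ with coefficients $\mathcal N(\tau\mu,\sigma^2)$, where $\mu=\sigma/(2\sqrt{NT})$. The two laws of all $NT$ losses have divergence $1/2$. The same argument gives regret at least $T\mu B/4=\sigma B\sqrt{T/N}/8$ for one sign. ∎

## D Analysis of the Meta-Update

For fixed $\phi$ and $v$,

$$\mathbb E\,h(\theta^*;\phi,v)-2V=\frac{(v-V)^2+\frac12\|\phi-\mathbb E\theta^*\|^2}v. \tag{9}$$

### D.1 Proof of Lemma 5

The claimed bound is nonincreasing in $\nu$, so assume there are exactly $\nu$ pairs. The estimates $\hat\theta$ and $\hat V$ are independent, and $\frac12\mathbb E\|\hat\theta-\mathbb E\theta^*\|^2=V^2/\nu$. By (9), the excess loss is at most

$$2\varepsilon+\mathbb E\,\frac{2(\hat V-V)^2+V^2/\nu}{\hat V+\varepsilon}. \tag{10}$$

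We have $0\le Y\le H^2/2$ and $\mathbb EY=V^2$, so $V\le H$ and $\mathbb EY^2\le H^2V^2/2$. The quantity $(\hat V-V)^2$ is at most both $\hat V^2+V^2$ and $(\hat V^2-V^2)^2/V^2$. Hence

$$\mathbb E(\hat V-V)^2\le\min\{2V^2,H^2/(2\nu)\}.$$

The numerator in (10) thus has mean at most $5\min\{V^2,H^2/\nu\}$. The event $\hat V\ge V/2$ contributes at most $10\min\{V,H^2/(\nu V)\}$.

On the event $\hat V<V/2$, the fraction in (10) is at most $3V^2/\varepsilon$. Since $Y\ge0$, we have $\mathbb Ee^{-sY}\le\exp(-s\mathbb EY+s^2\mathbb EY^2/2)$ for $s\ge0$. Chernoff's method gives

$$\Pr(\hat V^2<V^2/4)\le\exp\Big(-\frac{\nu(3V^2/4)^2}{2\mathbb EY^2}\Big)\le e^{-\nu V^2/(2H^2)}.$$

Adding the contributions proves the lemma. ∎

### D.2 Proof of Theorem 3

Fix $i$ and write $S=S_i(T)$.

**Upper bound.** Epoch $0$ costs at most $12H$. By Lemma 1, the estimates received in epoch $k$ use at least $\nu_k$ pairs. They are applied to at most $12\cdot2^k$ later tasks, and only $k\le K$ can occur. By (4),

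$$\sum_{k\le K}2^k\cdot2\varepsilon_{k,i}\le4H\sqrt S .$$

If $V=0$, the excess per task is exactly $\varepsilon_{k,i}$, and we are done.

Otherwise put $r_k=\nu_kV^2/H^2$ and $\pi_k=\min\{r_k,1/r_k\}$. Since $r_{k+1}\ge2r_k$, we have $\sum_k\pi_k\le4$. As $r_ke^{-r_k/2}\le3\pi_k$, the second term of Lemma 5 satisfies

$$\sum_{k\le K}2^k\frac{3V^2}{\varepsilon_{k,i}}e^{-r_k/2}=3H\sqrt S\sum_{k\le K}r_ke^{-r_k/2}\le36H\sqrt S .$$

For the third term, Cauchy–Schwarz and (4) give

$$\sum_{k\le K}2^k\cdot10\min\Big\{V,\frac{H^2}{\nu_kV}\Big\}=10H\sum_{k\le K}\sqrt{\omega_{k,i}\pi_k}\le10H\sqrt{8S}.$$

Therefore $R_i^{\rm out}=O(H\sqrt S)$.

**Lower bound.** Let $R=\sup_{\mathcal P}R_i^{\rm out}$, which we may assume finite. Choose $\theta_0,\theta_1\in\Theta$ with $\frac12\|\theta_0-\theta_1\|^2=H^2$. Let $\mathcal P_p$ put mass $p$ on $\theta_1$ and the rest on $\theta_0$, so that $V^2=p(1-p)H^2$. Let each task be determined by its optimum, so that it reveals nothing further.

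For $0\le k\le K$, let $I_k=\{t:2^{k-1}<t\le2^k\}$ and

$$U_k=\sum_{t\in I_k}\mathbb E_{\mathcal P_0}v_{t,i}.$$

Applying (9) under $\mathcal P_0$ gives $\sum_kU_k\le R$.

Now take $p=1/(2\nu_k)$, and call the corresponding deviation $V_k$. Then $V_k^2\ge H^2/(4\nu_k)$. With probability at least $1/2$, every $k$-visible optimum equals $\theta_0$. Conditionally on this event, the decisions of agent $i$ in $I_k$ have the same law as under $\mathcal P_0$. The expression (9) is nonnegative and $v\mapsto(v-V_k)^2/v$ is convex, so

$$R\ge\frac12\sum_{t\in I_k}\mathbb E_{\mathcal P_0}\frac{(v_{t,i}-V_k)^2}{v_{t,i}}\ge\frac{(U_k-|I_k|V_k)^2}{2U_k}.$$

Since $U_k\le R$, it follows that

$$|I_k|V_k\le U_k+\sqrt{2RU_k}\le\sqrt{6RU_k}.$$

Square and sum over $k$, using $|I_k|\ge2^{k-1}$ and (4):

$$6R^2\ge\sum_{k=0}^K|I_k|^2V_k^2\ge\frac{H^2}{16}\sum_{k=0}^K\omega_{k,i}\ge\frac{H^2}{16}(S-1).$$

The first decision has the same law under every $\mathcal P$. Repeating the argument for $I_0=\{1\}$ with $p=1/2$ gives $6R^2\ge H^2/4$. Adding the two bounds yields $12R^2\ge H^2S/16$, and so $R\ge H\sqrt S/14$. ∎
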